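\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Stochastic Approximation with Two Time Scales:\\ Worst Case Rates and the Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rate of two time scale stochastic approximation when the fast iterates need not converge. Suppose that time averages along the fast ODE settle at a uniform rate $\rho(T)$, no faster than order $1/T$, and that the averaged slow dynamics contracts towards a point. For uniformly smooth data on a fixed trapping domain $X\subset\R^d$, $d\geq2$, the worst case error after $n$ steps, with the best small step sizes, is of order $\rho(\log n)$. If $X$ has Euler characteristic zero, no algorithm using $n$ evaluations does better, even without noise. For every other $X$, a different algorithm has error $O(\rho(n^c))$ for some $c>0$.
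\end{abstract}
\end{frontmatter}

\section{Introduction}

Two time scale stochastic approximation \cite{Borkar2T} is the coupled iteration in $\R^d\times\R^s$
\begin{equation}\label{SA}
\begin{aligned}
x(n+1)&=x(n)+a(n)[h(x(n),y(n),Z(n))+M(n+1)],\\
y(n+1)&=y(n)+b(n)[g(x(n),y(n),Z(n))+M'(n+1)].
\end{aligned}
\end{equation}
All processes are adapted to a filtration $\{\F_n\}$. As in Borkar \cite{Borkar}, the conditions are:
\begin{enumerate}
\item $h$ and $g$ are Lipschitz in $(x,y)$.
\item $Z(n)$ takes finitely many values, and $Z(n+1)$ has conditional law $p_{x(n),y(n)}(\cdot|Z(n))$ given $\F_n$. The kernels $p_{x,y}$ are irreducible and Lipschitz in $(x,y)$.
\item $M,M'$ are martingale differences with
$E[\|M(n+1)\|^2+\|M'(n+1)\|^2|\F_n]\leq\mathcal K(1+\|x(n)\|^2+\|y(n)\|^2)$.
\item The step sizes are positive and square summable but not summable, and $b(n)=o(a(n))$.
\end{enumerate}
Let $\bar h,\bar g$ be the averages of $h,g$ under the stationary law $\pi_{x,y}$ of $p_{x,y}$. Freezing the slow variable gives the fast ODE
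\begin{equation}\label{fast}
\dot x(t)=\bar h(x(t),y).
\end{equation}
The classical theory requires \eqref{fast} to have a globally stable equilibrium. In \cite{Borkar} this requirement is dropped, and the slow iterates of a bounded run are described by the differential inclusion
\begin{equation}\label{incl}
\dot y\in H(y):=\Big\{\int\bar g(x,y)\,\eta(dx):\eta\in J_y\Big\},
\end{equation}
where $J_y$ is the set of invariant probability measures of \eqref{fast}. The deterministic counterpart is due to Artstein and Vigodner \cite{AV}.

This description gives no rate. When the fast iterates track a strongly stable equilibrium, the error decays like a power of $n$, see, e.g., \cite{Doan}, \cite{SBM}. The recent lower bounds of \cite{SA1}, \cite{SA2} concern that case. They are polynomial, and they apply to specified update rules. We ask how far the description by \eqref{incl} can be made quantitative, for \eqref{SA} or for any other algorithm.

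Suppose that \eqref{incl} contracts towards a point $y^*$, and that averages of $\bar g$ along \eqref{fast} over time $T$ are within $\rho(T)$ of $H(y)$. Our results are as follows.
\begin{itemize}
\item For polynomial step sizes, and iterates that remain inside the region where these hypotheses hold, the error is a.s.\ $O(\rho(\log n))$ with an explicit constant (Theorem \ref{upper}). Planar Lipschitz examples with $\rho(T)=1/T$ show that neither the order nor the constant can be improved (Theorem \ref{example}).
\item For uniformly smooth data on a fixed trapping domain $X$, the order $\rho(\log n)$ is the best worst case error of \emph{any} algorithm if the Euler characteristic $\chi(X)$ is zero. If $\chi(X)\neq0$, a different algorithm attains $O(\rho(n^c))$. For $d\geq2$, the scheme \eqref{SA} with small step sizes does not (Theorem \ref{main}).
\end{itemize}
Thus for $\rho(T)=1/T$, accuracy $\epsilon$ costs $\exp(\Theta(1/\epsilon))$ evaluations on an annulus. It costs only polynomially many on a disc, or on a disc with two holes.

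Several ideas are borrowed. Averaging over blocks of logarithmic length is familiar in singular perturbation theory \cite{Gaitsgory}, \cite{Grammel}. A related estimate gives the log-H\"older continuity of rotation numbers, which is known to be sharp, see \cite{GK} and its references. Theorem \ref{example} uses the logarithmic passage times that noise induces near saddle connections \cite{SH}. The lower bound in Theorem \ref{main} combines Wilson's plugs \cite{Wilson}, the alternation of contraction and expansion found in canards \cite{GI}, and the hidden bump argument of information-based complexity \cite{Novak}. We know of no earlier result that ties the rate of stochastic approximation to the topology of the fast state space.

\section{Preliminaries}

We write $C,c$ for positive deterministic constants that may change between occurrences. Let $X\subset\R^d$ and $Y\subset\R^s$ be compact. Since the fast iterates will stay in $X$, we let $J_y$ consist of the invariant probability measures supported in $X$, and assume it is nonempty for $y\in Y$.

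A \emph{modulus} is a nonincreasing function $\rho:(0,\infty)\to(0,\infty)$ such that $\rho(T)\to0$ as $T\to\infty$ and $T\rho(T)$ is nondecreasing. In particular,
\begin{equation}\label{mod}
\rho(\theta T)\leq\rho(T)/\theta\quad(0<\theta\leq1),\qquad \rho(T)\geq\rho(1)/T\quad(T\geq1).
\end{equation}
We use two assumptions.

\smallskip
\noindent\textbf{(A1)} There is a modulus $\rho$ such that, for all $y\in Y$, $T>0$, and solutions of \eqref{fast} that stay in $X$ on $[0,T]$,
\[
\dist\Big(\frac1T\int_0^T\bar g(x(t),y)\,dt,\ H(y)\Big)\leq\rho(T).
\]
\textbf{(A2)} There are $\mu>0$ and a nonempty closed convex set $Y^*\subset Y$, with nearest point projection $\Pi$, such that
\[
\langle v,y-\Pi y\rangle\leq-\mu\|y-\Pi y\|^2\qquad\text{for all } y\in Y,\ v\in H(y).
\]

\begin{remark}
(A1) holds for some $\rho$ whenever $H$ is single valued. Indeed, $H$ is bounded and has a closed graph, so it is then continuous. Weak limits of long occupation measures are invariant, so the supremum $\rho_0(T)$ of the left side of (A1) tends to $0$. We may take $\rho(T)=1/T+\sup_S\rho_0(S)\min(1,S/T)$.
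\end{remark}

Until Section \ref{sec:main}, we take
\begin{equation}\label{steps}
a(n)=n^{-\alpha},\quad b(n)=n^{-\beta},\quad \tfrac12<\alpha<\beta\leq1,\qquad\gamma:=\min\{\alpha,2(\beta-\alpha)\}.
\end{equation}
Fix $m\geq1$ and a stopping time $\tau\geq m$ such that $w(k):=(x(k),y(k))\in X\times Y$ for $m\leq k<\tau$. Put
\[
\xi(k+1):=\big(h(w(k),Z(k))-\bar h(w(k))+M(k+1)\big)I\{k<\tau\},
\]
and define $\xi'$ in the same way from $g$ and $M'$.

\begin{lemma}\label{noise}
Let $c_k\equiv a(k)$ or $c_k\equiv b(k)$. For $m\leq p<q\leq\infty$,
\[
E\Big[\sup_{p\leq i<q}\Big\|\sum_{k=p}^{i}c_k\xi(k+1)\Big\|^2\,\Big|\,\F_p\Big]\leq C\sum_{p\leq k<q}c_k^2 .
\]
The same holds for $\xi'$.
\end{lemma}

\begin{proof}
We use the Poisson equation, as in \cite{BMP}. Let $P_w$ be the transition matrix at $w$. The function $u(w,\cdot):=(I-P_w+\mathbf 1\pi_w)^{-1}(h(w,\cdot)-\bar h(w))$ solves $u-P_wu=h-\bar h$ and is Lipschitz on $X\times Y$. Extend it from there to a bounded Lipschitz function. For $k<\tau$, $\xi(k+1)$ is the sum of the three terms
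\begin{gather*}
M(k+1)+u(w(k),Z(k+1))-P_{w(k)}u(w(k),Z(k)),\\
u(w(k),Z(k))-u(w(k+1),Z(k+1)),\\
u(w(k+1),Z(k+1))-u(w(k),Z(k+1)).
\end{gather*}
The first is a martingale difference with bounded conditional variance, so Doob's inequality applies. Summation by parts bounds the contribution of the second by $Cc_p$. The third has conditional $L^2$ norm at most $Ca(k)$, and $(\sum c_ka(k))^2\leq C\sum c_k^2$.
\end{proof}

\section{Asymptotics for the fast time scale}

This section is deterministic. We first show that an approximate zero of a smooth field holds some trajectory near it for a polynomially long time, whatever its stability.

\begin{lemma}\label{linger}
Let $f$ be a vector field with $C^2$ norm at most $R$ on the ball of radius $r_0$ about $x_0\in\R^d$. There is $c=c(d,R,r_0)>0$ such that, if $\|f(x_0)\|\leq\delta\leq c$, then some solution of $\dot x=f(x)$ stays within $\sqrt\delta$ of $x_0$ for a time $c\delta^{-1/(2d)}$.
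\end{lemma}

\begin{proof}
Let $A=Df(x_0)$ and $T\geq1$, and consider $\dot u=Au+e(t)$ on $[0,T]$. Make $A$ upper triangular by a unitary change of basis, and solve for the coordinates from last to first. Impose a zero value at $t=0$ if the diagonal entry has nonpositive real part, and at $t=T$ otherwise. Each scalar solution operator has norm at most $T$ in the supremum norm. Returning to the original basis and taking real parts gives a linear solution operator $\mathcal S$ with $\|\mathcal S\|\leq CT^d$.

For $\|u\|\leq\sqrt\delta$, the map $u\mapsto f(x_0+u)-Au$ is bounded by $C\delta$ and is $C\sqrt\delta$-Lipschitz. Hence $u\mapsto\mathcal S(f(x_0+u)-Au)$ is a contraction of $\{\|u\|_\infty\leq\sqrt\delta\}$ into itself if $T^d\sqrt\delta$ is a small enough constant. Its fixed point gives the solution $x_0+u$.
\end{proof}

A \emph{domain} will mean the closure of a bounded connected open set with smooth boundary. On a domain with $\chi(X)=0$, we next build a flow in which every trajectory keeps time.

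A \emph{box} for a field $V$ is a subset of the interior of $X$ with smooth coordinates
\[
(u,z,w)\in[0,1]\times[-2,2]\times\{w\in\R^{d-2}:\|w\|\leq3\}
\]
in which $V=\partial_u$. An \emph{entry} is a time at which a trajectory lies on the face $u=0$. It is \emph{central} if $|z|\leq1/4$ and $\|w\|\leq2$.

\begin{lemma}\label{clock}
Let $X$ be a domain with $\chi(X)=0$. There are a smooth field $V$ on $X$, pointing strictly inward on $\partial X$, and finitely many disjoint boxes with the following property. Every trajectory segment of duration $S$ has $S/2+O(1)$ central entries and $O(1)$ other entries, uniformly over segments.
\end{lemma}

\begin{proof}
Let $\mathbb S=\R/2\mathbb Z$. Necessarily $d\geq2$. If $d=2$, then $X$ is diffeomorphic to the annulus $\{(\vartheta,v)\in\mathbb S\times[-5,5]\}$. Take $V=\partial_\vartheta-v\partial_v$, with flow $\varphi$, and the box $(u,z)\mapsto\varphi_u(0,z)$. Entries occur every two time units, and all are central after time $\log20$.

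Let $d\geq3$. We follow Wilson \cite{Wilson}. The outward normal $\partial X\to S^{d-1}$ has degree $\chi(X)$ (\cite{Milnor}, \S6), and a map $\partial X\to S^{d-1}$ of degree zero extends over $X$ (\cite{GP}, Chapter 3, \S6). Changing sign gives a nowhere vanishing inward field $V_0$.

\emph{Step 1: transversals.} Call a \emph{ring} an embedded copy of $\mathbb S\times\{w\in\R^{d-2}:\|w\|\leq4\}$ in the interior of $X$ that is transverse to $V_0$. Its \emph{core} is the part $\|w\|<1$. We claim that there are finitely many disjoint rings such that every $V_0$-trajectory meets a core within time $3$.

By compactness, there are finitely many small transversal discs $\Delta_j$, with compact subsets $\Delta_j'$ of their interiors, such that every trajectory meets some $\Delta_j'$ within time $2$. Choose $\epsilon\leq1$ so that the flow embeds each $[0,\epsilon]\times\Delta_j$. Treat the discs in turn. The trajectory of $x\in\Delta_j'$ meets the rings already chosen at finitely many times in $[0,\epsilon]$. So there are a nondegenerate interval $I_x\subset[0,\epsilon]$ and a small ring in $\Delta_j$, with $x$ in its core, whose images at times in $I_x$ miss those rings. Finitely many such cores cover $\Delta_j'$. Move their rings along the flow by distinct times taken from the respective $I_x$. The moved rings are disjoint, and the claim follows.

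\emph{Step 2: plugs.} Thicken the rings slightly along the flow, and multiply $V_0$ by a constant. This gives disjoint regions, the plugs, with coordinates $(\vartheta,v,w)\in\mathbb S\times[-20,20]\times\{\|w\|\leq4\}$, where $V_0=\partial_v$ and the ring is $\{v=-20\}$. Set $V=V_0$ outside the plugs, and inside them set
\[
V=A(v,w)\partial_v+B(v,w)\partial_\vartheta .
\]
Here $A,B$ are smooth, with $A=1$ and $B=0$ near the boundary of the plug. The function $A$ takes values in $[0,1]$, is even in $v$, and vanishes exactly on $\{|v|=10,\|w\|\leq1\}$. The function $B$ is odd in $v$ and equals $\operatorname{sgn}v$ on $\{5\leq|v|\leq15,\|w\|\leq3\}$.

A trajectory that enters a plug with $\|w\|\leq1$ never leaves. Any other entering trajectory leaves where the $V_0$-trajectory would, because $\int(B/A)\,dv=0$. By Step 1, every $V$-trajectory therefore makes $O(1)$ visits to plugs and spends time $O(1)$ outside them.

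\emph{Step 3: boxes.} Let $\varphi$ be the flow of $V$. In each plug take the two boxes $(u,z,w)\mapsto\varphi_u(0,\pm10+z,w)$. They lie where $\dot\vartheta=\pm1$ respectively, so they are embedded and disjoint. During a visit to a plug, $w$ is constant and $v$ is nondecreasing. Hence the times spent in $\{||v|-10|\leq1/4,\|w\|\leq2\}$ form at most two intervals. In these, entries occur every two time units and are central. Elsewhere in the plug $A\geq c$, so the remaining time is $O(1)$. Successive entries are at least one time unit apart, and the count follows.
\end{proof}

We now make each box amplify a hidden perturbation, display its sign, and then undo its effect.

\begin{lemma}\label{pair}
Let $X$ be a domain with $\chi(X)=0$, and let $\ell\geq2$ be an integer. There are a constant $C$ and a smooth function $G$ on $X$ with the following property. For every integer $N\geq3$, with $T:=(\ell+1)\log N$, there are disjoint closed sets $U_1,\dots,U_N$ and smooth fields $f_0$ and $f_{\sigma,j}$, $\sigma=\pm1$, $1\leq j\leq N$, such that:
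\begin{enumerate}
\item[(i)] all the fields have $C^\ell$ norm at most $C$, and on a fixed neighbourhood of $\partial X$ they equal $V$ and $G$ vanishes;
\item[(ii)] $f_{\sigma,j}=f_0$ outside $U_j$;
\item[(iii)] every trajectory of $f_{\sigma,j}$ satisfies
\begin{equation}\label{dev}
\Big|\int_0^S(G(x(t))-\sigma)\,dt\Big|\leq C\min(S,T)\qquad\text{for all }S>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $V$ and the boxes from Lemma \ref{clock}. Fix disjoint closed intervals $I_1<I_2<I_3<I_4$ in $(0,1/2)$. For $i=1,3,4$, let $p_i$ be a smooth probability density supported in $I_i$. Cut $I_2$ into $N$ equal parts. Let $q_j$ be a smooth probability density supported in the interior of the $j$th part, with $\|q_j\|_{C^\ell}\leq CN^{\ell+1}=Ce^T$. Extend $p:=p_3-p_1$ and $q_j$ to $[0,1]$ so as to be odd about $1/2$.

Let $\zeta(z,w)$ be smooth, equal to $1$ for $|z|\leq1$, $\|w\|\leq2$, and zero near $|z|=2$ and near $\|w\|=3$. Let $\psi$ be smooth and odd, with $\psi(z)=1$ for $z\geq1/4$. In every box define
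\[
f_{\sigma,j}=\frac1T\Big(\partial_u+\zeta(z,w)\Big[Tp(u)z+\frac\sigma2e^{-T}q_j(u)\Big]\partial_z\Big),\qquad G=2p_4(u)\zeta(z,w)\psi(z).
\]
Outside the boxes put $G=0$ and $f_{\sigma,j}=(\lambda+(1-\lambda)/T)V$. Here $\lambda:X\to[0,1]$ is smooth and equals $1$ near $\partial X$. It is supported in a collar, disjoint from the boxes, that the flow of $V$ sweeps out from $\partial X$ in a short time. Define $f_0$ by setting $\sigma=0$, and let $U_j$ be the set of points of the boxes with $u\in\operatorname{supp}q_j$. Then (i) and (ii) hold.

In a box, the right side of the equation for $dz/du$ is odd about $u=1/2$. By uniqueness, $z(1-u)=z(u)$. So a trajectory that enters a box leaves it where the $V$-trajectory would. Apart from an initial stretch of duration at most $T$, in the collar or in a box, a trajectory thus has the same entries as a $V$-trajectory slowed down by the factor $T$. In time $S$ it makes $S/(2T)+O(1)$ central entries and $O(1)$ others.

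After a central entry at $z$, the intervals $I_1,I_2,I_3$ act in turn as
\[
z\ \mapsto\ e^{-T}z\ \mapsto\ e^{-T}(z+\sigma/2)\ \mapsto\ z+\sigma/2,
\]
with $\zeta=1$ throughout. Hence $\psi=\sigma$ while $u\in I_4$, and a complete central crossing contributes exactly $2T\sigma$ to $\int G\,dt$. Any other crossing, complete or not, contributes $O(T)$. So $\int_0^SG\,dt=\sigma S+O(T)$. Since $G$ is bounded, \eqref{dev} follows.
\end{proof}

\section{Asymptotics for the slow time scale}

Let $X'$ be a compact subset of the interior of the compact set $X$. Let $\Omega_m$ be the event that $(x(n),y(n))\in X'\times Y$ for all $n\geq m$. Let $\Lambda>0$ be a Lipschitz constant for $\bar h(\cdot,y)$ on $X$, valid for all $y\in Y$.

\begin{theorem}\label{upper}
Assume (A1), (A2) and \eqref{steps}. For every $\epsilon>0$,
\begin{equation}\label{ub}
P\Big(\Omega_m\cap\Big\{\dist(y(n),Y^*)>\frac{1+\epsilon}{\mu}\,\rho\Big(\frac{\gamma\log n}{\Lambda}\Big)\text{ for some }n\geq m^2\Big\}\Big)\leq Cm^{-c},\qquad m\geq2.
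\end{equation}
The constants depend only on $\epsilon,\alpha,\beta,\mu,\rho,\Lambda,\mathcal K,X',X,Y$, the kernel, and bounds and Lipschitz constants for $h,g$ on $X\times Y$. In particular, a.s.\ on $\bigcup_m\Omega_m$,
\[
\limsup_{n\to\infty}\frac{\dist(y(n),Y^*)}{\rho(\gamma\Lambda^{-1}\log n)}\leq\frac1\mu .
\]
\end{theorem}

\begin{proof}
We may assume that $m$ is large. Let $\tau$ be the first time, from $m$ on, that the iterates are outside $X'\times Y$. Fix $\theta\in(1/2,1)$ and $\gamma'\in(\theta\gamma,\gamma)$. Put $n_0=m$, and let $n_{j+1}$ be the least integer such that
\[
T_j:=\sum_{n_j\leq k<n_{j+1}}a(k)\geq\frac{\theta\gamma}{\Lambda}\log n_j .
\]
Let $B_j$ be the sum of $b(k)$ over the same block. The block has $O(n_j^\alpha\log n_j)$ terms. So $B_j\leq Cn_j^{\alpha-\beta}\log n_j$, and $b(k)/B_j=(1+O(n_j^{-c}))a(k)/T_j$ within the block.

Let $I_j=1$ if some partial sum of $a(k)\xi(k+1)$ or of $b(k)\xi'(k+1)$ in the block has norm above $n_j^{-\gamma'/2}$, and $I_j=0$ otherwise. By Lemma \ref{noise},
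\begin{equation}\label{bad}
E[I_j|\F_{n_j}]\leq Cn_j^{\gamma'-\alpha}\log n_j\leq Cn_j^{-c}.
\end{equation}

The pathwise estimates below are on $\Omega_m$. Suppose $I_j=0$. Then $\|y(k)-y(n_j)\|\leq Cn_j^{-\gamma'/2}$ in the block. Let $\bar x(t)$, $0\leq t<T_j$, be the step function that holds the value $x(k)$ for time $a(k)$. It satisfies
\[
\Big\|\bar x(t)-\bar x(T_j/2)-\int_{T_j/2}^t\bar h(\bar x(t'),y(n_j))\,dt'\Big\|\leq Cn_j^{-\gamma'/2}\log n_j .
\]
Solve \eqref{fast} with $y=y(n_j)$ forward and backward from $\bar x(T_j/2)$. Since $e^{\Lambda T_j/2}\leq Cn_j^{\theta\gamma/2}$, Gronwall's inequality keeps this solution within $Cn_j^{-c}$ of $\bar x$, and hence in $X$. By (A1),
\[
\frac1{B_j}\sum_{n_j\leq k<n_{j+1}}b(k)\bar g(x(k),y(k))=v_j+e_j,\qquad v_j\in H(y(n_j)),\quad\|e_j\|\leq\rho(T_j)+Cn_j^{-c}+CI_j .
\]
This also holds when $I_j=1$, because $\bar g$ is bounded on $X\times Y$.

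By Lemma \ref{noise}, the tails $r(n):=\sum_{k\geq n}b(k)\xi'(k+1)$ exist a.s., and $E\sup_{n\geq p}\|r(n)\|^2\leq Cp^{1-2\beta}$. Apply Markov's inequality for $p=m,2m,4m,\dots$. Outside an event of probability $Cm^{-c}$, we get $\|r(n)\|\leq Cn^{-c}$ for all $n\geq m$.

The points $\tilde y_j:=y(n_j)+r(n_j)$ satisfy $\tilde y_{j+1}=\tilde y_j+B_j(v_j+e_j)$. Put $D_j=\dist(\tilde y_j,Y^*)$. Expanding $\|\tilde y_{j+1}-\Pi\tilde y_j\|^2$ and using (A2) gives
\begin{align*}
D_{j+1}^2&\leq D_j^2+2B_j\big(-\mu D_j^2+D_j\|e_j\|+Cn_j^{-c}\big)\\
&\leq(1-\mu B_j)D_j^2+\mu B_j\big(\rho(T_j)^2/\mu^2+Cn_j^{-c}+CI_j\big).
\end{align*}
Given $n\geq m^2$, let $j$ be its block, and iterate this inequality from the first $i_0$ with $n_{i_0}\geq n^\theta$. Since $\sum_{i_0\leq i<j}B_i\geq(1-\theta)\log n-C$, the initial term is $O(n^{-c})$. The deterministic weights $w_i=\mu B_i\prod_{i<k<j}(1-\mu B_k)$ are $O(n^{-c})$ and have sum at most $1$. By \eqref{bad} and Azuma's inequality, $\sum_iw_iI_i\leq Cn^{-c}$ except with probability $\exp(-n^c)$. These probabilities sum to $O(m^{-c})$ over $n\geq m^2$.

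Finally, $T_i\geq\theta^2\gamma\Lambda^{-1}\log n$ for $i\geq i_0$, and $\|y(n)-\tilde y_j\|\leq Cn^{-c}$. By \eqref{mod},
\[
\dist(y(n),Y^*)\leq\theta^{-2}\mu^{-1}\rho(\gamma\Lambda^{-1}\log n)+Cn^{-c},
\]
and the second term is negligible against the first. Taking $\theta$ near $1$ proves \eqref{ub}. The a.s.\ statement follows because the events $\Omega_m$ increase.
\end{proof}

\begin{theorem}\label{example}
For every $\kappa\in(0,1/2]$ there is a scheme \eqref{SA} with $d=2$, $s=1$, Lipschitz $h,g$ and bounded noise, such that $H(y)=\{-y\}$ and (A1), (A2) hold with $\rho(T)=1/T$, $\mu=1$, $Y^*=\{0\}$, $\Lambda=1+2\kappa$. For all step sizes \eqref{steps}, its iterates are bounded and, a.s.,
\[
\frac1\gamma\leq\liminf_{n\to\infty}y(n)\log n\leq\limsup_{n\to\infty}y(n)\log n\leq\frac{1+2\kappa}\gamma .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the example.} Identify $\R^2$ with $\mathbb C$. Let $X=\{|x|\leq2\}$ and $Y=[-1,1]$, and let $Q$ be the projection onto $X$. Put $\psi(u)=\min\{\kappa,\dist(u,2\pi\mathbb Z)\}$ and $\lambda(r)=\kappa(1-r)/(1+r)$. Define
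\[
h(x,y)=Q(x)\big[\lambda(|x|)+\mathrm i\psi(\arg x-y)\big],\qquad g(x,y)=\frac{\min(1,|x|)}{2\pi}\psi(\arg x-y)-y .
\]
Both are globally Lipschitz. Take $M(n+1)=\mathrm iQ(x(n))\zeta_{n+1}$ with independent uniform signs $\zeta_n$, and $M'=0$. There is no Markov noise. Start from $x(1)=1$, $y(1)=0$.

In polar coordinates on $X$, the fast ODE is $\dot r=r\lambda(r)$, $\dot\vartheta=\psi(\vartheta-y)$. The angle advances by at most $2\pi$ over all time, so $0\leq\int_0^T(g+y)\,dt\leq1$. This gives $H(y)=\{-y\}$, (A1) and (A2). In the polar frame, $D_xh$ has diagonal entries $\lambda+r\lambda'$ and $\lambda+\psi'$, and off-diagonal entries $\pm\psi$. Its norm is at most $1+2\kappa$.

Clearly $0\leq y(n)\leq1$. If $r_n:=|x(n)|\geq1$, then
\[
r_{n+1}-1=(r_n-1)\Big(1-a(n)\frac{\kappa\min(r_n,2)}{1+r_n}\Big)+e_n,\qquad0\leq e_n\leq Ca(n)^2 .
\]
Thus $1\leq r_n\leq C$ for all $n$, and $r_n\to1$ uniformly over sample paths. Theorem \ref{upper} now gives the upper bound.

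For the lower bound, put $u_n=\arg x(n)-y(n)$ modulo $2\pi$, and $\varepsilon_n=b(n)/a(n)$. From a deterministic index $k_0$ on,
\[
u_{n+1}-u_n=a(n)(\omega_n+\zeta_{n+1})+O(a(n)^2),\qquad\omega_n:=\Big(1-\frac{\varepsilon_n}{2\pi}\Big)\psi(u_n)+\varepsilon_ny(n).
\]

\emph{Step 2: a test function.} Let $\phi(v)=2\int_{-\infty}^ve^{t|t|-v|v|}dt$. It is positive and satisfies
\begin{equation}\label{phi}
\tfrac12\phi'(v)+|v|\phi(v)=1 .
\end{equation}
Integration by parts gives $\phi(v)=1/|v|+O(|v|^{-3})$ as $|v|\to\infty$. Hence $\phi'(v)=O(v^{-2})$, and $\phi'$ is Lipschitz.

Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\kappa/2,\kappa/2]$ and supported in $[-\kappa,\kappa]$. For $0<\nu\leq\alpha$, put $\delta_n=n^{-\nu/2}\geq\sqrt{a(n)}$. Define a $2\pi$-periodic function $F_n$ by $F_n(0)=0$ and
\[
F_n'(u)=\delta_n^{-1}\phi(u/\delta_n)\eta(u)-L_n/(2\pi),\qquad|u|\leq\pi .
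\]
Periodicity fixes $L_n=\nu\log n+O(1)$. The properties of $\phi$ give
\[
|F_n|\leq C\log n,\quad|F_{n+1}-F_n|\leq\frac{C\log n}{n},\quad|F_n'|+|\psi F_n''|\leq\frac C{\delta_n},\quad|F_n''|\leq\frac C{\delta_n^2},\quad\operatorname{Lip}(F_n'')\leq\frac C{\delta_n^3}.
\]
Also $(u_{n+1}-u_n)^2=a(n)^2[1+O(\psi(u_n)+\varepsilon_n+a(n))]$. Write $v=u_n/\delta_n$, with $u_n$ taken in $[-\pi,\pi]$. Taylor's formula yields
\begin{align*}
\frac{F_{n+1}(u_{n+1})-F_n(u_n)}{a(n)}-F_n'(u_n)\zeta_{n+1}
&=\omega_nF_n'(u_n)+\tfrac12a(n)F_n''(u_n)+o(1)\\
&=\eta(u_n)\Gamma_n-L_n\psi(u_n)/(2\pi)+o(1),
\end{align*}
where
\[
\Gamma_n=\Big(|v|+\frac{\varepsilon_ny(n)}{\delta_n}\Big)\phi(v)+\frac{a(n)}{2\delta_n^2}\phi'(v).
\]

\emph{Step 3: summation.} Suppose that $\liminf\Gamma_n\geq1$ a.s. Since $\eta\geq1-2\psi/\kappa$, we then have
\[
(\nu\log k+C)\frac{\psi(u_k)}{2\pi}\geq1-o(1)+F_k'(u_k)\zeta_{k+1}-\frac{F_{k+1}(u_{k+1})-F_k(u_k)}{a(k)} .
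\]
Now $y(n)=\sum_{k<n}w_k\psi(u_k)/(2\pi)$, where $w_k=b(k)\prod_{k<i<n}(1-b(i))$. These weights have sum $1$. They are nondecreasing, because $b(k+1)/b(k)\geq k/(k+1)\geq1-b(k+1)$. So $w_k/a(k)$ is nondecreasing and at most $\varepsilon_{n-1}$.

Multiply the last display by $w_k$ and sum over $k_0\leq k<n$. Summation by parts bounds the final term by $C\varepsilon_{n-1}\log n\to0$. Since $\sum_kw_k^2\|F_k'\|_\infty^2\leq C\varepsilon_{n-1}$, the martingale term tends to $0$ a.s., by Azuma's inequality and the Borel--Cantelli lemma. Hence $\liminf y(n)\log n\geq1/\nu$ a.s.

For $\nu=\alpha$, \eqref{phi} gives $\Gamma_n\geq1$, so $\liminf y(n)\log n\geq1/\alpha$. This settles the case $\gamma=\alpha$. Otherwise take any $\nu\in(\gamma,\alpha)$. The bound just proved gives $\varepsilon_ny(n)/\delta_n\to\infty$, while $a(n)/\delta_n^2\to0$. As $\phi>0$ and $|v|\phi(v)\to1$ at infinity, we again have $\liminf\Gamma_n\geq1$. Let $\nu\downarrow\gamma$ along a sequence.
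\end{proof}

\begin{remark}
Letting $\kappa\downarrow0$ shows that the constant in Theorem \ref{upper} is sharp for $\rho(T)=1/T$ and each pair $(\alpha,\beta)$. It is smallest for $\alpha=2/3$, $\beta=1$. In the example, the fast iterate is carried past an equilibrium by the noise, on the scale $\sqrt{a(n)}$, or by the slow motion, on the scale $b(n)/a(n)$. These account for the two terms in $\gamma$.
\end{remark}

\section{Lower bounds for arbitrary algorithms}\label{sec:main}

Let $X$ be a domain with a marked interior point $x_0$, and let $Y$ be the closed unit ball of $\R^s$. We drop the Markov noise. Fix an integer $\ell\geq2$, a number $R$ and a modulus $\rho$. Let $\mathcal C$ be the class of smooth pairs $(h,g)$ on $X\times Y$ such that:
\begin{enumerate}
\item[(C1)] Their $C^\ell$ norms are at most $R$. The inward normal components of $h$ on $\partial X\times Y$ and of $g$ on $X\times\partial Y$ are at least $1/R$.
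\item[(C2)] (A1) holds with $\rho$, and (A2) holds with $\mu=1$ and $Y^*$ a single point $y^*$.
\end{enumerate}

An \emph{algorithm} makes $n$ queries in $X\times Y$, adaptively and possibly at random, and then returns an estimate $\hat y$. A query at $(x,y)$ is answered by $(h,g)(x,y)+\varsigma W$, where $W$ is a fresh standard Gaussian vector and $\varsigma\in[0,1]$ is fixed. Put
\[
\Err_n:=\inf_{\text{algorithms}}\ \sup_{(h,g)\in\mathcal C}E\|\hat y-y^*\| .
\]
One such algorithm runs \eqref{SA} for $n$ steps from $(x_0,0)$ and returns the last slow iterate, or $0$ if the iterates leave $X\times Y$. Let $\Err_n^{SA}$ be the infimum over these algorithms alone. Here we allow any deterministic positive step sizes, possibly depending on $n$, with $\sum_k(a(k)^2+b(k)^2)\leq c_0$. Such step sizes keep the iterates in the domain with good probability.

\begin{lemma}\label{stay}
There are a compact set $X'$ in the interior of $X$ and a constant $C$, depending only on $X,x_0,s,R$, such that under (C1) the iterates started at $(x_0,0)$ leave $X'\times Y$ with probability at most $C\sum_k(a(k)^2+b(k)^2)$.
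\end{lemma}

\begin{proof}
Let $D_X,D_Y$ be the signed distances to $\partial X,\partial Y$, positive inside. For small $\delta>0$, let $\omega$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$. Then $\Phi(x,y):=\omega(D_X(x))+\omega(D_Y(y))$ has bounded second derivatives and vanishes at $(x_0,0)$. By (C1), $\langle\nabla_x\Phi,h\rangle\leq0$ and $\langle\nabla_y\Phi,g\rangle\leq0$ on $X\times Y$. Put $X'=\{D_X\geq\delta\}$. Until the exit from $X'\times Y$, the conditional mean increment of $\Phi$ is at most $C(a(k)^2+b(k)^2)$. At the exit, $\Phi\geq1$. Optional stopping gives the claim.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Let $R$ be sufficiently large and $c_0>0$ sufficiently small, in terms of $X,x_0,s,\ell$. There are $c,C>0$, independent of $n$, such that the following hold for all large $n$.
\begin{enumerate}
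\item[(a)] If $\chi(X)=0$, then $c\rho(\log n)\leq\Err_n\leq C\rho(\log n)$. This includes the noiseless case $\varsigma=0$.
\item[(b)] If $\chi(X)\neq0$, then $\Err_n\leq C\rho(n^{\kappa_0})$, where $\kappa_0=1/(2d(d+s+3))$. If also $\varsigma>0$, then $\Err_n\geq c\rho(\sqrt n)$.
\item[(c)] If $d\geq2$, then $c\rho(\log n)\leq\Err_n^{SA}\leq C\rho(\log n)$, whatever the value of $\chi(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds in (a) and (c).} Run \eqref{SA} with the step sizes \eqref{steps}, starting at the index $m=\lfloor\sqrt n\rfloor$. The sum of their squares is $O(m^{-c})$. By Lemma \ref{stay}, Theorem \ref{upper} and \eqref{mod}, the error is at most $C\rho(\log n)$ except with probability $Cn^{-c}$, uniformly over $\mathcal C$. The error never exceeds $2$, so the same bound holds in expectation.

\emph{Lower bound in (a).} Apply Lemma \ref{pair} with $N=n^2$, so that $T=2(\ell+1)\log n$. Let $e$ be a unit vector in $\R^s$. With $C$ as in \eqref{dev}, put
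\begin{equation}\label{inst}
h(x,y)=f_{\sigma,j}(x),\qquad g(x,y)=rG(x)e-y,\qquad r=\rho(T)/C .
\end{equation}
Condition (C1) holds for large $R$ and $n$. By \eqref{dev}, $G$ has mean $\sigma$ under every invariant probability measure. So $H(y)=\{\sigma re-y\}$, and (A2) holds with $y^*=\sigma re$. An average of $g$ over time $S$ differs from $H(y)$ by at most $\rho(T)\min(1,T/S)$. This is at most $\rho(S)$, by the two monotonicity properties of a modulus. Hence all $2N$ instances belong to $\mathcal C$.

Fix the random choices of the algorithm and the noise, and run it on the reference pair $(f_0,g)$. Its queries meet at most $n$ of the sets $U_j\times Y$. For every other $j$, induction on the queries shows that the runs on $(f_{1,j},g)$ and $(f_{-1,j},g)$ both coincide with the reference run. Their two errors therefore add up to at least $2r$. Averaging over $\sigma,j$ and taking expectations gives
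\[
\Err_n\geq r(1-1/n)\geq c\rho(\log n).
\]

\emph{Lower bound in (c).} In the interior of $X$, choose a domain $X_0$ diffeomorphic to the product of a circle and a closed $(d-1)$-ball, with $x_0$ in its interior. Then $\chi(X_0)=0$, and we apply Lemma \ref{pair} to $X_0$. Extend all the fields to $X$ by one fixed smooth extension of $V$ that points strictly inward on $\partial X$. Extend $G$ by zero.

Flowing backward from $\partial X_0$ for a short time sweeps out a collar. Let $\lambda_0$ be smooth, zero on $X_0$, and equal to $1$ outside the union of $X_0$ and this collar. A trajectory spends bounded time in the collar and never leaves $X_0$ once it has entered. So \eqref{dev} holds on all of $X$ with $G+\sigma\lambda_0$ in place of $G$. With this replacement, \eqref{inst} again defines members of $\mathcal C$, and $\lambda_0$ has no effect on $X_0\times Y$.

By Lemma \ref{stay} applied to $X_0$, the reference run stays in $X_0\times Y$ with probability at least $1/2$ if $c_0$ is small. On that event the previous comparison applies. Thus $\Err_n^{SA}\geq r(1-1/n)/2$.

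\emph{Upper bound in (b).} By (C1), the joint field $(h,g)$ generates a semiflow on $X\times Y$. Its time-$t$ map is homotopic to the identity, so has Lefschetz number $\chi(X)\neq0$, and hence a fixed point. Any limit of these fixed points as $t\downarrow0$ is a zero of $(h,g)$.

Put $\delta=n^{-1/(d+s+3)}$. Take a $\delta$-net of $X\times Y$ with $O(\delta^{-d-s})$ points, and query each point at least $c\delta^{-3}$ times. Let $(\hat x,\hat y)$ be a point whose sample mean has the least norm. Except with probability $Ce^{-c/\delta}$, all sample means are accurate to within $\delta$, and then $\|(h,g)(\hat x,\hat y)\|\leq C\delta$. By (C1), $\hat x$ is then at distance at least $c$ from $\partial X$.

By Lemma \ref{linger}, some trajectory of $h(\cdot,\hat y)$ stays within $C\sqrt\delta$ of $\hat x$ for a time $T=cn^{\kappa_0}$. The average of $g(\cdot,\hat y)$ along it has norm at most $C\sqrt\delta$. So (A1) provides $v\in H(\hat y)$ with $\|v\|\leq C\sqrt\delta+\rho(T)$, and (A2) gives $\|\hat y-y^*\|\leq\|v\|$. Since $\sqrt\delta\leq n^{-\kappa_0}$, the bound follows from \eqref{mod}.

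\emph{Lower bound in (b).} Fix disjoint closed balls $B_{1},B_{-1}$ in the interior of $X$, and a smooth $G$ equal to $\sigma$ on $B_\sigma$. Take a Morse function on $X$ whose negative gradient points strictly inward on $\partial X$. Transport this gradient field by a diffeomorphism that is the identity near $\partial X$ and moves its finitely many zeros into the interior of $B_\sigma$. Call the result $V_\sigma$. Its trajectories spend uniformly bounded time outside $B_\sigma$, since the transported Morse function decreases there at a rate bounded away from zero.

Let $h_\sigma=(\lambda+(1-\lambda)/T)V_\sigma$, where the cutoff $\lambda$ equals $1$ near $\partial X$ and is supported where $V_1=V_{-1}$. Then \eqref{dev} holds for $h_\sigma$. With $g$ as in \eqref{inst}, we get two members of $\mathcal C$ with $y^*=\pm re$ and $\|h_1-h_{-1}\|_\infty\leq C/T$. The relative entropy between the laws of the two runs is at most $Cn/(\varsigma T)^2$. Take $T$ to be a large constant times $\sqrt n$. By Pinsker's inequality, the two laws are then within $1/2$ in total variation. Hence $\Err_n\geq r/2\geq c\rho(\sqrt n)$.
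\end{proof}

\begin{remark}
In the lower bound of (a), $H$ is single valued and affine, $h$ does not depend on $y$, and $g$ is the same in all instances. The sets $U_j$ are closed. The bound therefore persists if the algorithm knows $g$ and each query also returns all derivatives of $h$.
\end{remark}

\section{Extensions and future directions}

Theorem \ref{main} shows that (A1) and (A2) do not yield a uniform polynomial rate for \eqref{SA}, even with bounds on any fixed number of derivatives. When $\chi(X)\neq0$, an equilibrium must exist and it reveals $y^*$. It may however be unstable, and the proof of (c) uses the fact that the scheme need never come near it. When $\chi(X)=0$, there need be no equilibrium to find.

Three questions remain open. First, we have not found the best exponent in (b), and our constants depend on the dimension. Second, Lemma \ref{linger} fails for Lipschitz fields, since every solution of $\dot x=|x|+\delta$ leaves $[-1,1]$ in time $O(\log(1/\delta))$. We do not know whether the dichotomy survives for Lipschitz data. Third, the smooth instances in Theorem \ref{main} depend on $n$, as is usual for minimax bounds, while the fixed instance in Theorem \ref{example} is only Lipschitz. It would be interesting to have a single smooth instance with $\rho(T)=1/T$ whose error is a.s.\ of order $1/\log n$.

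\end{document}
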